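# Minimax signal detection for small type I errors: arbitrary alternatives and a universal test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model we test $v=0$ against a set $V$ of signals at level $\alpha$. For every $V$ we find the sharp detection boundary as $\alpha\to0$. It is the amplitude at which the least Kullback–Leibler divergence of a mixture over $V$ from the null equals $\log\alpha^{-1}$. The error bounds are nonasymptotic and have the same exponents as for a known signal. We also describe all functions of $\alpha$ that are limits of minimax type II error probabilities.

For alternatives invariant under permutations and sign changes, the boundary is given by a one-dimensional integral. One test attains it for all such alternatives, uniformly in the dimension and however slowly $\alpha$ tends to zero. A blockwise version gives sharp adaptive boundaries for $l^q$-ellipsoids with an $l^p$-ellipsoid removed, for all $p,q$, when $\alpha$ decreases faster than every power of the noise level.

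*Mathematics Subject Classification:* 62G10, 62G20.

*Key words:* minimax testing, signal detection, small type I error, sharp adaptation, Gaussian inequalities.

## 1 Introduction

### 1.1 Model

We observe
$$X=v+\xi,\qquad v\in l^2,\qquad \xi_i\ \text{i.i.d. }\mathcal N(0,1).$$
This is the white noise model written in an orthonormal basis, with the signal divided by the noise level. We write $P_v,E_v$ for the law of $X$ and its expectation, and test $H_0:v=0$ against $H_1:v\in V$. For a test $\psi$ put
$$\beta(\psi,v)=E_v(1-\psi),\qquad \beta(\psi,V)=\sup_{v\in V}\beta(\psi,v),\qquad \beta(V,\alpha)=\inf_{E_0\psi\le\alpha}\beta(\psi,V).$$
Let $\varphi,\Phi$ be the standard normal density and distribution function. Throughout,
$$T_\alpha=\Phi^{-1}(1-\alpha),\qquad a=\log\alpha^{-1}.$$
For a known signal, $\beta(\{v\},\alpha)=\Phi(T_\alpha-|v|_2)$.

All priors in our statements and proofs have finite support. For a prior $\pi$, let $P_\pi=\int P_v\,\pi(dv)$ and $L_\pi=dP_\pi/dP_0$. The basic extreme problem is
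$$K(V)=\inf_{\pi(V)=1}\mathrm{KL}(P_\pi\|P_0).\tag{1.1}$$

### 1.2 Alternatives of interest

Let $|v|_{\tau,p}$ be the $l^p$-norm, or quasi-norm, of $(i^\tau v_i)$. Ingster and Suslina [15] studied how the detection boundary moves as $\alpha\to0$ for the sets
$$V(\rho,R)=\{v\in l^2:\ |v|_{\tau,p}\ge\rho,\ |v|_{s,q}\le R\}.\tag{1.2}$$
They treated the cases $p=q=2$, $\tau=0$, and $p=\infty$, by different methods. We consider three classes:

- arbitrary nonempty sets $V\subset l^2$;
- sets invariant under sign changes and permutations within blocks of coordinates;
- the sets (1.2) for all $p,q\in(0,\infty]$.

### 1.3 Structure of the paper

Section 2 reviews earlier work. Section 3 states the results for these three classes. Section 4 studies (1.1) and its reduction to one dimension. The main technical step there is Proposition 4.2, which constructs one statistic for all symmetric alternatives with a loss independent of the dimension. Section 5 contains the proofs of the theorems.

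## 2 Previous results

### 2.1 Fixed level

The book [14] gives sharp asymptotics for ellipsoids and Besov bodies at fixed $\alpha$. The principal limits of $\beta(V,\alpha)$ are the Gaussian type $\Phi(T_\alpha-u)$ and the degenerate type $c(1-\alpha)$. Other infinitely divisible limits occur in sparse problems.

### 2.2 Small type I errors

For $p=q=2$, $\tau=0$ and $a=o(R^{2/(2s+1)})$, it is proved in [15] that
$$\beta(V,\alpha)=\Phi\big(\sqrt{2a}-\sqrt{2K_G}\big)+o(1).$$
Here $K_G$ is the least divergence over Gaussian product priors that satisfy the constraints on average. For $a\gg R^{2/(2s+1)}$ the boundary is $\rho\sim\sqrt{2a}$. The case $p=\infty$ is solved by thresholding. Remark 5.3 of [15] identifies $K_G$ as the value of a game with logarithmic payoff, and that remark is our starting point.

Ermakov [8] studies detection when both errors are small. Kim [17] obtains rates, up to constants, for prescribed errors in several standard problems. The quantity (1.1) is known as the optimal worst-case growth rate of an e-variable [10].

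### 2.3 Adaptation

Adaptation to smoothness costs an iterated logarithm at fixed level [22]. For Sobolev ellipsoids this cost disappears from the boundary when $a\gg\log\log R$ [15].

In $\mathbb R^n$, higher criticism attains the optimal exponents for sparse mixtures [4, 6]. A single test can be consistent whenever some $p$-norm test is [18]. The generalized likelihood ratio test [16] handles arbitrary mean vectors, with guarantees involving powers of $\log n$. Theorem 3.3 below has no such factors. Its closest analogues are Hoeffding's theorem for a fixed finite alphabet [13] and Zhang's exactly adaptive estimation theorem [23].

### 2.4 Sources of the methods

Convexity of optimal acceptance regions goes back to Birnbaum [2]. The application of Ehrhard's inequality to sublevel sets of convex functions is classical; see [7, 21].

Reverse hypercontractivity was used for strong converses in [19]. Related uses of Gaussian noise appear in [20], on weak and strong detection, and in [24], which compares affinities and second moments of mixtures after a constant rescaling.

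Permutation mixtures are compared with product mixtures in [11]. We also use the reduction of multinomial to binomial relative entropy, as in [1], and random quantization with exactly Gaussian error, as in [12].

## 3 Main results

### 3.1 Detection boundary for an arbitrary alternative

**Theorem 3.1.** *Let $V\subset l^2$ be nonempty and $\alpha\in(0,1)$.*

*(1) Lower bounds. If $K(V)\le a$, then*
$$\beta(\lambda V,\alpha)\ge1-\alpha^{(1-\lambda)^2},\qquad 0<\lambda<1.$$

*(2) Upper bounds. If $K(V)\ge a$, then*
$$\beta(\lambda V,\alpha)\le\alpha^{(\lambda-1)^2},\qquad \lambda>1.$$

The proof is in Section 5.1.

The function $t\mapsto K(tV)$ is nondecreasing, by (4.3) below. Put
$$t_\alpha=\sup\{t>0:K(tV)\le a\}.$$
If $t_\alpha<\infty$, apply the theorem to $tV$ and let $t$ approach $t_\alpha$ from either side. Both bounds then hold for the set $t_\alpha V$.

Thus $t_\alpha$ is the sharp critical amplitude as $\alpha\to0$. The transition has relative width $O(a^{-1/2})$, uniformly over all alternatives. Neither exponent can be improved, as a single signal with $|v|_2^2=2a$ shows.

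### 3.2 All types of asymptotics

Let $\mathcal B$ be the class of functions on $(0,1)$ of the form
$$b(\alpha)=\sup_{w\ge0}c(w)\,\Phi(T_\alpha-w),\qquad c:[0,\infty)\to[0,1].$$
Define $u(V,\alpha)\in[0,\infty)$ by $\beta(V,\alpha)=\Phi(T_\alpha-u(V,\alpha))$.

**Theorem 3.2.**

*(1) For every nonempty $V$, the function $\beta(V,\cdot)$ belongs to $\mathcal B$.*

*(2) The pointwise limits of sequences $\beta(V_n,\cdot)$ are exactly the members of $\mathcal B$.*

*(3) For $\alpha'\le\alpha$ and $\lambda\ge1$,*
$$u(V,\alpha')\ge u(V,\alpha),\qquad u(\lambda V,\alpha)\ge\lambda u(V,\alpha).$$

The proof is in Section 5.2.

So the Gaussian and degenerate types, combined and enveloped, generate every possible limit. Part (3) immediately gives the following.

**Corollary 3.1.** *Suppose $\beta(V,\alpha)\le\beta_0<1-\alpha$. If $0<\alpha'\le\alpha$ and $0<\beta'\le\beta_0$, then*
$$\beta(\lambda V,\alpha')\le\beta'\qquad\text{for}\quad \lambda=\frac{T_{\alpha'}+T_{\beta'}}{T_\alpha+T_{\beta_0}}.$$

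The classical rule that makes the sample size proportional to $(T_\alpha+T_\beta)^2$ is therefore always sufficient for passing to smaller errors.

### 3.3 Symmetric alternatives and adaptation

Partition $\{1,\dots,N\}$ into blocks $B_1,\dots,B_J$ of sizes $n_j$. Let $O(v)$ be the orbit of $v\in\mathbb R^N$ under sign changes and permutations within blocks. A union of orbits is called *symmetric*. The case $J=1$ includes all alternatives defined by sparsity and $l^p$-norms.

For a prior $G$ on $\mathbb R$ put $D(G)=\mathrm{KL}(G*\mathcal N(0,1)\,\|\,\mathcal N(0,1))$. Define
$$G_j(v)=\frac1{2n_j}\sum_{i\in B_j}(\delta_{v_i}+\delta_{-v_i}),\qquad \mathcal K(v)=\sum_{j=1}^Jn_jD(G_j(v)),$$
$$\|v\|_\alpha=\inf\{t>0:\ \mathcal K(v/t)\le a\}.$$
The last functional is homogeneous. We do not claim that it is a norm.

**Theorem 3.3.** *For each $\varepsilon\in(0,1/4]$ there is $C_\varepsilon$ such that (1) and (2) hold for every $N$, every partition, and every $\alpha$ with $a\ge C_\varepsilon J$.*

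*(1) Lower bounds. If $\|v\|_\alpha\le(1+\varepsilon)^{-2}$, then $\beta(O(v),\alpha)\ge1-\alpha^{\varepsilon^2/2}$.*

*(2) Upper bounds. There is a test $\psi^*$ of level $\alpha$, depending only on $\varepsilon$, $\alpha$ and the partition, such that*
$$\beta(\psi^*,v)\le\alpha^{\varepsilon^2/2}\qquad\text{whenever}\quad\|v\|_\alpha\ge(1+\varepsilon)^3.$$

*(3) Necessity of the condition on $J$. For any partition, $\|v\|_\alpha\ge1+\eta>1$ implies $\beta(O(v),\alpha)\le\alpha^{\eta^2}$. However, for each $A>0$ there is $\eta>0$ such that, if $\alpha\to0$ and $a\le AJ$, then*
$$\beta(\{v:\|v\|_\alpha\ge1+\eta\},\alpha)\to1.$$

The proof is in Section 5.3. Letting $\varepsilon\to0$ slowly gives the next statement.

**Corollary 3.2.** *Let $\alpha\to0$ and $J=o(a)$, with arbitrary block sizes. There is one family $\psi^*$ of level $\alpha$ tests such that, for every family of symmetric alternatives $V$,*
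$$\liminf\,\inf_{v\in V}\|v\|_\alpha>1\ \Longrightarrow\ \beta(\psi^*,V)\to0,$$
$$\limsup\,\inf_{v\in V}\|v\|_\alpha<1\ \Longrightarrow\ \beta(V,\alpha)\to1.$$

By part (3), sharp adaptation to all symmetric alternatives is possible if and only if $J=o(a)$. For $J=1$ the only condition is $\alpha\to0$. There is also a consequence at fixed level.

**Corollary 3.3.** *Let $J=1$ and fix $\alpha,\eta\in(0,1)$. There are level $\alpha$ tests $\psi_n$ on $\mathbb R^n$ such that, for every sequence $v_n\in\mathbb R^n$,*
$$\beta(O(v_n),\alpha)\to0\ \Longrightarrow\ \beta(\psi_n,(1+\eta)v_n)\to0.$$

The next example evaluates the boundary explicitly.

**Corollary 3.4.** *Let $2<p<\infty$, $a\to\infty$ and $a=o(n)$. The sharp critical radius for $\{v\in\mathbb R^n:|v|_p\ge\rho\}$ satisfies*
$$\rho_*^p\sim\max_{0\le t\le1}\Big\{c_p\sqrt{na(1-t)}+(2at)^{p/2}\Big\},\qquad c_p=\max_{z>0}\frac{z^p}{\sinh(z^2/2)}.\tag{3.1}$$

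Both corollaries are proved in Section 5.4. Formula (3.1) has a transition at $a\asymp n^{1/(p-1)}$, where the hardest signal acquires one large coordinate in addition to many bounded ones.

### 3.4 Ellipsoids with arbitrary $p,q$

Let $R\to\infty$ and $\log R=o(a)$. Choose integers $m\to\infty$ with $m^2\log R=o(a)$. As blocks take the nonempty sets
$$\{i:\ 2^{(j-1)/m}\le i<2^{j/m}\},\qquad 1\le j\le m^2\lceil\log R\rceil.$$
They cover the first $N=2^{m\lceil\log R\rceil}-1$ coordinates. The tests $\psi^*$ of Corollary 3.2 for this partition do not depend on $p,q,s,\tau,\rho$.

**Theorem 3.4.** *Fix $p,q\in(0,\infty]$, $\tau\ge0$ and $s>\tau+(1/p-1/q)_+$. Put*
$$\rho_*=\sup\{|v|_{\tau,p}:\ v\in\mathbb R^N,\ |v|_{s,q}\le R,\ \mathcal K(v)\le a\}.\tag{3.2}$$

*(1) Lower bounds. If $\limsup\rho/\rho_*<1$, then $\beta(V(\rho,R),\alpha)\to1$.*

*(2) Upper bounds. If $\liminf\rho/\rho_*>1$, then $\beta(\psi^*,V(\rho,R))\to0$.*

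Here the error over an empty set is zero. The proof is in Section 5.5.

**Remark 3.1.** These results locate the boundary but do not give the limit of $\beta$ on it. In that respect the sharp formulas of [15] are finer where they apply. When $a=O(\log R)$, Theorem 3.1 still applies to (1.2), but we do not reduce it to (3.2).

## 4 Some properties of the extreme problems

### 4.1 Gaussian inequalities

Let $\gamma$ be the standard Gaussian measure on a finite-dimensional space, and let
$$U_rg(x)=\int g(rx+\sqrt{1-r^2}\,y)\,\gamma(dy).$$
We use three published inequalities.

*Ehrhard [7].* For convex sets $A,B$ and $\theta\in(0,1)$,
$$\Phi^{-1}\gamma(\theta A+(1-\theta)B)\ge\theta\,\Phi^{-1}\gamma(A)+(1-\theta)\Phi^{-1}\gamma(B).\tag{4.1}$$

*Borell [3].* For $g\ge0$, $q<p<1$ and $r^2\le(1-p)/(1-q)$,
$$\|U_rg\|_{L^q(\gamma)}\ge\|g\|_{L^p(\gamma)},\qquad\text{where }\ \|g\|_{L^0(\gamma)}=\exp\int\log g\,d\gamma.\tag{4.2}$$

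*Gross [9].* The logarithmic Sobolev inequality, in its integrated form, says that $U_r$ contracts divergence from $\gamma$ by the factor $r^2$.

The operator $U_{1/\lambda}$ maps $dP_{\lambda v}/dP_0$ to $dP_v/dP_0$. Hence
$$K(\lambda V)\ge\lambda^2K(V),\qquad \mathcal K(\lambda v)\ge\lambda^2\mathcal K(v),\qquad\lambda\ge1.\tag{4.3}$$

Let $\mathcal E$ be the class of statistics $f$ with $E_0e^f\le1$ and $E_vf^-<\infty$ for all $v$. Jensen's inequality gives
$$E_{P_\pi}f\le\mathrm{KL}(P_\pi\|P_0),\qquad f\in\mathcal E.\tag{4.4}$$
Finally, put $H(y)=y\log y-y+1$. Then $0\le H(y)\le(y-1)^2$ and $\mathrm{KL}(P\|Q)=\int H(dP/dQ)\,dQ$.

### 4.2 The extreme problem (1.1)

For a finite set $W$ we work, by sufficiency, in its linear span. Let $\beta(\pi,\alpha)$ be the least type II error against $P_\pi$ at level $\alpha$.

**Lemma 4.1.** *We have $\beta(V,\alpha)=\sup_W\beta(W,\alpha)=\sup_\pi\beta(\pi,\alpha)$, over finite $W\subset V$ and priors on $V$. If $W$ is finite and $0\notin W$, there is a minimax test of size exactly $\alpha$ with a convex acceptance region.*

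*Proof.* Level $\alpha$ tests form a weak-* compact convex subset of $L^\infty(P_0)$, and each $\beta(\cdot,v)$ is continuous and affine on it. The finite intersection property gives the first equality. The minimax theorem gives the second, and a least favourable prior $\pi$ on each finite $W$.

For $\pi\ne\delta_0$, the function $L_\pi$ is analytic, nonconstant and log-convex. Its level sets are null, so the most powerful test against $P_\pi$ is unique almost everywhere and accepts on a convex set $\{L_\pi\le c\}$. A minimax test must coincide with it. ∎

**Lemma 4.2.** *For finite $W$ there is $f\in\mathcal E$ with $E_vf\ge K(W)$ for all $v\in W$.*

*Proof.* This is the information projection argument of [5]. Let $\pi$ minimize (1.1) and put $f=\log L_\pi$. The right derivative of the divergence along $(1-t)\pi+t\delta_v$ at $t=0$ equals $E_vf-K(W)$, and is nonnegative. Differentiation is justified because $|\log L_{\pi'}(x)|\le C(1+|x|)$ uniformly over priors $\pi'$ on $W$. ∎

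**Lemma 4.3.** *Let $f\in\mathcal E$ and $\lambda>1$. The test $\psi=\mathbf 1\{U_{1/\lambda}e^f>1/\alpha\}$ has level $\alpha$, and for every $v$,*
$$\beta(\psi,\lambda v)\le\exp\{-(\lambda^2-1)(E_vf-a)\}.$$

*Proof.* Put $S=U_{1/\lambda}e^f$. Then $E_0S\le1$, which gives the level. Also $S(\lambda v+\xi)=U_{1/\lambda}g(\xi)$ with $g=e^{f(v+\cdot)}$. Inequality (4.2) with $p=0$, $q=1-\lambda^2$ gives
$$E_{\lambda v}S^{-(\lambda^2-1)}\le\exp\{-(\lambda^2-1)E_vf\}.$$
Apply Markov's inequality. ∎

### 4.3 The divergence of an orbit

Let $Q_v$ be the mixture under the uniform prior on $O(v)$.

**Lemma 4.4.**

*(1) Let $G,G'$ be symmetric priors on $\mathbb R$. If the absolute value is stochastically larger under $G'$, then $D(G)\le D(G')$.*

*(2) Suppose every atom of $\pi$ dominates some point of $O(v)$ coordinatewise in absolute value. Then $\mathrm{KL}(Q_v\|P_0)\le\mathrm{KL}(P_\pi\|P_0)$.*

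*Proof.* Take $f=\log L_G$ in (1) and $f=\log(dQ_v/dP_0)$ in (2). The function $y\mapsto E_yf$ is convex and even in each coordinate, so it is nondecreasing in each $|y_i|$. In (1) its $G$-average is $D(G)$. In (2) it equals $\mathrm{KL}(Q_v\|P_0)$ on the orbit. Apply (4.4). ∎

**Proposition 4.1.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for every partition and every $v$,*
$$\mathcal K(v)\le K(O(v))\le\mathrm{KL}(Q_v\|P_0)\le(1+\varepsilon)\mathcal K(v)+C_\varepsilon J.$$

*Proof.* The statistic $\sum_j\sum_{i\in B_j}\log L_{G_j(v)}(X_i)$ belongs to $\mathcal E$ and has mean $\mathcal K(v)$ at every point of $O(v)$. So (4.4) gives the first inequality. The second is immediate.

The third inequality is additive over blocks. Consider one block of size $n$, with ordered absolute values $x_1\ge\dots\ge x_n$.

Fix $\delta\in(0,1/2)$. For large $n$ put $m=\lceil n/(1+\delta)\rceil$, so that $r=n/m\in[1+\delta/2,1+\delta]$. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,m\}$. Let $Z(i)=\#\{l:I_l\le i\}$, and consider the event
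$$F=\{i\le Z(i)\le(1+2\delta)i\ \text{ for all }i\le n\}.$$
The conditions with $i\ge m$ hold automatically. We claim that $P(F)\ge c(\delta)>0$.

Condition on $F_0=\{Z(i)=\lfloor ri\rfloor,\ i\le i_0\}$, where $i_0\ge4/\delta$. This ensures the conditions for $i\le i_0$. For $i_0<i\le m$, the variable $Z(i)-Z(i_0)$ is conditionally binomial with mean at most $2i$, and the conditional mean of $Z(i)$ is within $1$ of $ri$. A violation at $i$ therefore requires a deviation of at least $\delta i/4$. By Bernstein's inequality its probability is at most $2e^{-c\delta^2i}$.

Choose $i_0=i_0(\delta)$ so that these bounds sum to at most $1/2$. The first $i_0$ cell counts converge to independent Poisson variables of mean $1+\delta$, and $F_0$ prescribes values in $\{1,2\}$ for them. Thus $P(F_0)$ is bounded below for $n\ge n_0(\delta)$. For $n<n_0(\delta)$ take $m=n$ instead; then $P(F)\ge n!/n^n\ge e^{-n_0}$. The claim follows.

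Put $y_l=\pm x_{I_l}$, with independent uniform signs. Let $G$ be the law of $y_1$, let $\pi$ be the law of $y$ given $F$, and let $\tilde G$ be the common marginal of $\pi$. On $F$, the vector $y$ dominates a rearrangement of $v$. Moreover,
$$L_\pi(X)\le P(F)^{-1}\prod_lL_G(X_l).$$
Lemma 4.4(2) and (4.4) give
$$\mathrm{KL}(Q_v\|P_0)\le\log c(\delta)^{-1}+nD(\tilde G).$$

Put $\theta=1/(1+2\delta)$. Since $\theta P(I_1\le i\mid F)\le i/n$, Lemma 4.4(1) gives
$$D(G_1(v))\ge D(\theta\tilde G+(1-\theta)\delta_0)\ge\kappa(\theta)D(\tilde G),\qquad \kappa(\theta)=\inf_{x\ge-1,\,x\ne0}\frac{H(1+\theta x)}{H(1+x)}.$$
The function $H(1+x)/x^2=\int_0^1(1-t)(1+tx)^{-1}dt$ is positive, continuous and decreasing on $[-1,\infty)$. So the ratio is at least $\theta^2$ for $x>0$, and tends to $1$ uniformly on $[-1,0)$ as $\theta\to1$. Hence $\kappa(\theta)\ge(1+\varepsilon)^{-1}$ for small $\delta$. ∎

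### 4.4 One statistic for all orbits

**Proposition 4.2.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. For every partition there is $f\in\mathcal E$ such that*
$$E_{(1+\varepsilon)v}f\ge(1-\varepsilon)\mathcal K(v)-C_\varepsilon J\qquad\text{for all }v\in\mathbb R^N.$$

*Proof.* Statistics for different blocks can be added, so take one block of size $n$. Put $\lambda=1+\varepsilon$. Constants $C$ depend only on $\varepsilon$. Let
$$p(x)=\frac1n\sum_i\varphi(x-v_i),\qquad I=n\int\varphi H(p/\varphi).$$
Symmetrizing $p$ can only reduce its divergence from $\varphi$, so $I\ge\mathcal K(v)$.

For each integer $b\ge1$ we construct $f_b\in\mathcal E$, not depending on $v$, such that
$$E_{\lambda v}f_b\ge(1-2\varepsilon/3)I-C\sqrt b\qquad\text{whenever }b\le I<b+1.\tag{4.5}$$
With $f_0=0$, the statistic
$$f=\log\sum_{b\ge0}\frac{e^{f_b}}{(b+1)(b+2)}$$
then proves the proposition.

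We use a histogram statistic near the origin and in the far tails. A histogram of the zone between them would have too many cells. There we show that either a kernel statistic already suffices, or the zone contributes little to $I$.

*Step 1: the middle zone.* Let $k$ be the density of $\mathcal N(0,1-\lambda^{-2})$. Gaussian convolution gives
$$E_{\lambda v}\frac1n\sum_ik(x-X_i/\lambda)=p(x),\qquad E_0k^2(x-X_1/\lambda)=Ce^{-x^2/(1+\lambda^{-2})}.$$
Since $1+\lambda^{-2}<2$, we can choose $T=T(\varepsilon)\ge162/\varepsilon$ so that the last expression is at most $\varphi(x)/x^2$ for $|x|\ge T$.

Put $d=b/n$. Let $x_0$ be the smallest $x\ge T$ with $\varphi(x)\le d\,x^2k(0)^2$, and let $M=\{T\le|x|<x_0\}$. Taking logarithms gives $(x_0+2)^2\ge2\log(n/b)-C$. Therefore
$$\sqrt{2\log n}-x_0\le C\sqrt b.\tag{4.6}$$

Suppose $M$ is nonempty. For $x\in M$ set
$$g_{x,\pm}=\pm|x|\sqrt{d/\varphi(x)}\,\sum_i\{k(x-X_i/\lambda)-\varphi(x)\}-b.$$
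Under $P_0$, each summand, with its prefactor, is centred, is bounded by $1$ in absolute value, and has variance at most $d$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $g_{x,\pm}\in\mathcal E$. Also
$$E_{\lambda v}g_{x,\pm}=b(\pm z(x)-1),\qquad z(x)=\frac{|x|(p(x)-\varphi(x))}{\sqrt{d\,\varphi(x)}}.$$

Let $w(x)=T/(2x^2)$, so that $\int_Mw\le1$, and put
$$f'=\log\int_M\tfrac12(e^{g_{x,+}}+e^{g_{x,-}})\,w(x)\,dx\ \in\mathcal E.$$
By convexity of the logarithm of an exponential integral,
$$E_{\lambda v}f'\ge\log\int_M\tfrac12e^{b(|z|-1)}w.$$
Thus either $E_{\lambda v}f'\ge2b\ge I$, or $\int_Me^{b(|z|-3)}w\le2$. In the second case, the inequality $z^2\le9(1+e^{b(|z|-3)})$ gives $\int_Mz^2w\le27$. Hence
$$n\int_M\varphi H(p/\varphi)\le n\int_M\frac{(p-\varphi)^2}{\varphi}\le\frac{54b}{T}\le\frac{\varepsilon I}3.\tag{4.7}$$
If $M$ is empty, (4.7) is trivial and we set $f'=0$.

*Step 2: a random histogram.* Let $\Delta=2\sqrt{\lambda^2-1}\,|\eta|_2$, where $\eta$ is standard normal in $\mathbb R^3$. Then $E\Delta^{-1}\le C$. Let $\zeta$ be independent and uniform on $[0,1]$. For $\omega=(\Delta,\zeta)$, let $q_\omega(x)$ be the point of $\Delta(\mathbb Z+\zeta)$ nearest to $x$.

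Given $\Delta$, the error $q_\omega(x)-x$ is uniform on $[-\Delta/2,\Delta/2]$. Since $\eta_1/|\eta|_2$ is uniform on $[-1,1]$ and independent of $|\eta|_2$, the unconditional error is $\mathcal N(0,\lambda^2-1)$ for every $x$.

Put $Y_i=q_\omega(X_i)/\lambda$. Averaged over $i$ and $\omega$, the law of $Y_i$ has density $p$ under $P_{\lambda v}$ and density $\varphi$ under $P_0$.

For fixed $\omega$, merge the possible values of $Y_i$ in $M$, if there are any, into one cell. Make every other value its own cell. List the merged cell first and the others by increasing absolute value. Let $N_l$ be the cell counts, let $p_l$ be the null cell probabilities, and put
$$S_\omega=\sum_lN_l\log\frac{N_l}{np_l}.$$
Joint convexity of divergence, and $H\ge0$ on the merged cell, give
$$E_\omega E_{\lambda v}S_\omega\ge n\int_{M^c}\varphi H(p/\varphi).\tag{4.8}$$

Let $R_l=\sum_{j\ge l}N_j$ and $r_l=p_l/\sum_{j\ge l}p_j$. The chain rule gives
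$$S_\omega=\sum_{l:R_l>0}R_l\,\mathrm{kl}(N_l/R_l,r_l),$$
where $\mathrm{kl}$ is the Bernoulli divergence. Under $P_0$, given the earlier counts, $N_l$ is binomial with parameters $R_l,r_l$. By Chernoff's bound, the $l$th term exceeds $y$ with conditional probability at most $2e^{-y}$. Its conditional exponential moment of order $\theta=1-\varepsilon/3$ is therefore at most $A=2/(1-\theta)$.

Successive conditioning and Fatou's lemma yield
$$E_0\exp\{\theta S_\omega-\#\{l:R_l>0\}\log A\}\le1.$$
Counting lattice points shows that
$$\#\{l:R_l>0\}\le m_\omega:=5+\frac{2\lambda}{\Delta}\big\{T+(|X|_\infty/\lambda-x_0)_+\big\}.$$
By Jensen's inequality, $f''=E_\omega(\theta S_\omega-m_\omega\log A)$ belongs to $\mathcal E$.

*Step 3: the penalty.* Put $t=\sqrt b$ and $x_1=\sqrt{2\log n}+t$. Then
$$n\big(Ee^{t(|\xi_1|-x_1)_+}-1\big)\le2n\int_0^\infty e^{ty}\varphi(x_1+y)\,dy\le1.$$
Adding independent centred noise to $X_i/\lambda$ increases the mean of a convex function. Together with (4.4), this gives
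$$\sum_iE_{\lambda v}(|X_i|/\lambda-x_1)_+\le n\int(|x|-x_1)_+p(x)\,dx\le\frac{I+1}{t}\le3\sqrt b.$$
By (4.6), it follows that $E_{\lambda v}E_\omega m_\omega\le C\sqrt b$.

Whenever (4.7) holds, (4.8) now gives
$$E_{\lambda v}f''\ge(1-\varepsilon/3)^2I-C\sqrt b.$$
Otherwise $E_{\lambda v}f'\ge I$. In both cases $f_b=\log\{(e^{f'}+e^{f''})/2\}$ satisfies (4.5). ∎

## 5 Proofs of Theorems

### 5.1 Proof of Theorem 3.1

#### 5.1.1 Lower bounds

Write $1-\beta(\lambda V,\alpha)=e^{-b}$. For finite $W\subset V$, take a level $\alpha$ test $\psi$ with $E_{\lambda v}\psi\ge e^{-b}$ on $W$. Put $f=a+\log U_{\sqrt\lambda}\psi$, so that $E_0e^f\le1$.

Apply (4.2) to $\psi(\lambda v+\cdot)$ with $r=\sqrt\lambda$, $q=0$ and $p=1-\lambda$. Since $\psi^{1-\lambda}\ge\psi$, for $v\in W$ we get
$$E_{\sqrt\lambda v}f\ge a+\frac{\log E_{\lambda v}\psi^{1-\lambda}}{1-\lambda}\ge a-\frac b{1-\lambda}.$$
Use (4.4), take the infimum over $W$, and apply (4.3):
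$$a-\frac b{1-\lambda}\le K(\sqrt\lambda V)\le\lambda K(V)\le\lambda a.$$
Thus $b\ge(1-\lambda)^2a$.

#### 5.1.2 Upper bounds

For finite $W\subset V$, (4.3) gives $K(\sqrt\lambda W)\ge\lambda a$. Apply Lemma 4.2 to $\sqrt\lambda W$, and then Lemma 4.3 with the factor $\sqrt\lambda$. This gives
$$\beta(\lambda W,\alpha)\le\exp\{-(\lambda-1)(\lambda a-a)\}.$$
Lemma 4.1 completes the proof. ∎

### 5.2 Proof of Theorem 3.2

#### 5.2.1 Part (1)

The class $\mathcal B$ is closed under suprema. By Lemma 4.1 it suffices to treat $\beta(\pi,\cdot)$. The prior $\delta_0$ gives $\Phi(T_\alpha)$, so let $\pi\ne\delta_0$.

The function $f=\log L_\pi$ is convex, unbounded above, and has no atoms under $\gamma$. Hence $g(r)=\Phi^{-1}\gamma\{f\le r\}$ is an increasing bijection from $(\inf f,\infty)$ onto $\mathbb R$. It is concave by (4.1), so its inverse $h$ is increasing and convex.

Under $P_0$, the variable $Z=g(f(X))$ is standard normal, and $L_\pi=e^{h(Z)}$. Consequently
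$$B(t):=\beta(\pi,\Phi(-t))=\int_{-\infty}^te^{h(x)}\varphi(x)\,dx.$$

Fix $t$ and put $\ell_w(x)=h(t)+w(x-t)$. The integral $\int_{-\infty}^te^{\ell_w}\varphi$ is at least $B(t)$ for $w=0$, and at most $B(t)$ for $w=h'_-(t)$. Choose $w\in[0,h'_-(t)]$ giving equality. Then $e^{\ell_w(x)}\varphi(x)=c\varphi(x-w)$ for some $c>0$.

The convex function $h-\ell_w$ vanishes at $t$ and is nonnegative on $[t,\infty)$. On $(-\infty,t]$, the set where it is nonpositive is an interval ending at $t$. Thus $B(x)-c\Phi(x-w)$ is first nondecreasing and then nonincreasing on $(-\infty,t]$. It vanishes at both ends of that interval and is nondecreasing afterwards.

It follows that $B(x)\ge c\Phi(x-w)$ everywhere, with equality at $t$. Letting $x\to\infty$ gives $c\le1$. Since $t$ was arbitrary, $\beta(\pi,\cdot)\in\mathcal B$.

#### 5.2.2 Part (2)

Suppose $b_n\in\mathcal B$ and $b_n\to b$ pointwise. If $b(\alpha_0)>0$, choose minorants $c_n\Phi(T_\alpha-w_n)$ of $b_n$ within $1/n$ of it at $\alpha_0$. The $w_n$ are bounded. A subsequential limit is a minorant of $b$ touching it at $\alpha_0$. Hence $\mathcal B$ is closed.

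For the converse, first let $b(\alpha)=\max_{j\le k}c_j\Phi(T_\alpha-w_j)$ with $0<c_j<1$. Put $t=\sqrt{2\log n}$, $\rho_j=t-\Phi^{-1}(c_j)$, and
$$V_n=\{\rho_je_i+w_je_{n+1}:\ i\le n,\ j\le k\},$$
where $(e_i)$ is the standard basis.

We have $\alpha_n=n\Phi(-t)\to0$. Reject if $\max_{i\le n}X_i>t$ or $X_{n+1}>T_{\alpha-\alpha_n}$. This test shows that $\limsup\beta(V_n,\alpha)\le b(\alpha)$.

For the lower bound, fix $j$ and choose $i$ uniformly. The likelihood ratio is
$$e^{w_jX_{n+1}-w_j^2/2}\Lambda_n,\qquad \Lambda_n=\frac1n\sum_{i\le n}e^{\rho_jX_i-\rho_j^2/2}.$$
Deleting the terms with $X_i>t$ changes $\Lambda_n$ with null probability at most $\alpha_n$. The truncated average has null mean $c_j$ and variance at most
$$n^{-1}e^{\rho_j^2}\Phi(t-2\rho_j)\le\frac{e^{-(\rho_j-t)^2}}{2\rho_j-t}\to0.$$
So $\Lambda_n\to c_j$ in $P_0$-probability, as in the degenerate case of [14].

Since $\Lambda_n$ is independent of $X_{n+1}$, every level $\alpha$ test has average type II error at least
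$$(c_j-\delta)\Phi(T_\alpha-w_j)-P_0(\Lambda_n<c_j-\delta),\qquad 0<\delta<c_j.$$
Hence $\beta(V_n,\alpha)\to b(\alpha)$.

A general $b\in\mathcal B$ can be approximated by such maxima at any finite set of levels. A diagonal choice gives convergence at all rational levels. The curves are monotone, and $b$ is convex and hence continuous. So convergence holds at every level.

#### 5.2.3 Part (3)

Let $y=\Phi^{-1}(c\Phi(x))$ with $0<c\le1$. Then $y\le x$. Since $\varphi/\Phi$ decreases,
$$\frac{dy}{dx}=\frac{(\varphi/\Phi)(x)}{(\varphi/\Phi)(y)}\le1.$$
By part (1), $u(V,\Phi(-t))$ is an infimum of functions $t-\Phi^{-1}(c\Phi(t-w))$. Each is nondecreasing in $t$, which proves the first inequality.

For the second, Lemma 4.1 lets us assume that $V$ is finite. The case $0\in V$ is trivial. Otherwise let $C$ be the convex acceptance region of a minimax test. By (4.1), the function $\Psi(v)=\Phi^{-1}\gamma(C-v)$ is concave. Since $\Psi(0)=T_\alpha$, for $v\in V$ we have
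$$\Psi(\lambda v)\le\Psi(0)+\lambda(\Psi(v)-\Psi(0))\le T_\alpha-\lambda u(V,\alpha).\qquad∎$$

### 5.3 Proof of Theorem 3.3

By continuity and (4.3), $\mathcal K(v)\le\|v\|_\alpha^2a$ when $\|v\|_\alpha\le1$. The reverse inequality holds when $\|v\|_\alpha\ge1$. In Sections 5.3.1 and 5.3.2, $C$ is the constant from Propositions 4.1 and 4.2, and $a/J$ is large in terms of $\varepsilon$.

#### 5.3.1 Lower bounds

Proposition 4.1 gives
$$K(O((1+\varepsilon)v))\le\frac a{1+\varepsilon}+CJ\le a.$$
Apply Theorem 3.1(1) with $\lambda=(1+\varepsilon)^{-1}$, and note that $(1-\lambda)^2\ge\varepsilon^2/2$.

#### 5.3.2 Upper bounds

Let $\psi^*$ be the test of Lemma 4.3, with $\lambda=1+\varepsilon$ and $f$ from Proposition 4.2. Write $v=(1+\varepsilon)^2y$. Then $\mathcal K(y)\ge(1+\varepsilon)^2a$, so
$$E_{(1+\varepsilon)y}f\ge(1+\varepsilon/2)a-CJ\ge(1+\varepsilon/4)a.$$
Since $\lambda^2-1\ge2\varepsilon$, Lemma 4.3 gives $\beta(\psi^*,v)\le e^{-\varepsilon^2a/2}$.

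#### 5.3.3 Necessity

The first assertion follows from Theorem 3.1(2), because $K(O(v/\|v\|_\alpha))\ge a$ by Proposition 4.1.

For the second, $J\to\infty$. Form $J'=\lfloor J/2\rfloor$ pairs of blocks and put $b=a/J'\le3A$. Let $D_2(z)$ be the divergence of $\frac12(\mathcal N(z,1)+\mathcal N(-z,1))$ from $\mathcal N(0,1)$. Let $h^2(z)$ be the squared Hellinger distance between these laws, with the convention $h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Both $D_2(z)/z^4$ and $h^2(z)/z^4$ extend to positive continuous functions on $[0,\infty)$.

Choose $z_j$ with $n_jD_2(z_j)=b$. These numbers are bounded in terms of $A$. Independently in each pair, select one block uniformly and fill it with independent uniform signs times $z_j$. Set all other coordinates to zero. Every point of the support $W$ of this prior has $\mathcal K=a$.

Multiply the signal by $\lambda\in[1,2]$. Let $P',P''$ be the laws in one pair for the two selections, and let $\bar P=(P'+P'')/2$. Then
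$$\mathrm{KL}(\bar P\|P_0)=\tfrac12\{\mathrm{KL}(P'\|P_0)+\mathrm{KL}(P''\|P_0)\}-\tfrac12\{\mathrm{KL}(P'\|\bar P)+\mathrm{KL}(P''\|\bar P)\}.$$
The first term is $b(1+o(1))$ as $\lambda\downarrow1$, uniformly for fixed $A$. The subtracted term is at least a quarter of the squared Hellinger distance between $P'$ and $P''$. Restricting to one block, it is at least
$$\tfrac12\big(1-e^{-n_jh^2(\lambda z_j)/2}\big)\ge c(A)b.$$

Thus $K(\lambda W)\le J'b=a$ for some $\lambda=\lambda(A)>1$. Theorem 3.1(1) gives $\beta(\sqrt\lambda W,\alpha)\to1$, while $\|\cdot\|_\alpha=\sqrt\lambda$ on $\sqrt\lambda W$. Take $\eta=\sqrt\lambda-1$. ∎

### 5.4 Proofs of Corollaries 3.3 and 3.4

*Corollary 3.3.* The assumption gives $u(O(v_n),\alpha)\to\infty$. By Theorem 3.2(3), $\beta(O(v_n),\alpha')\to0$ for every fixed $\alpha'<\alpha$. Data processing gives
$$\mathrm{KL}(Q_{v_n}\|P_0)\ge(1-o(1))\log(1/\alpha')-\log2.$$
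Since $\alpha'$ is arbitrary, Proposition 4.1 yields $\mathcal K(v_n)\to\infty$. Apply Proposition 4.2 and Lemma 4.3 with $\lambda=1+\varepsilon=\sqrt{1+\eta}$. ∎

*Corollary 3.4.* By Corollary 3.2, we may take $\rho_*=\sup\{|v|_p:\mathcal K(v)\le a\}$. Let $z$ attain $c_p$, and put
$$\ell(x)=e^{-z^2/2}\cosh(zx)-1,\qquad \chi=E_0\ell^2=2\sinh^2(z^2/2).$$

*Lower bound.* Take $\lfloor\sqrt{2na(1-t)/\chi}\rfloor$ coordinates equal to $z$, one equal to $\sqrt{2at}$, and the rest zero. We have $E_0H(1+h\ell)\sim h^2\chi/2$ as $h\to0$. By convexity of $D$, the exceptional coordinate adds at most $at$. Hence $\mathcal K(v)\le(1+o(1))a$ uniformly in $t$. Rescaling by (4.3) gives the lower bound in (3.1).

*Upper bound.* The choice of $z$ means that $z^2$ minimizes $(\cosh x-1)/x^p$ over $x>0$. So for $y\in\mathbb R$,
$$E_y\ell=\cosh(zy)-1\ge\chi z^{-p}|y|^p.$$
Put $d=a/n$, $B=d^{-1/(4p)}$ and $\bar\ell=\min(\ell,d^{-1/3})$. We claim that, uniformly for $|y|\le B$,
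$$E_y\bar\ell-E_0\bar\ell\ge(1-o(1))\chi z^{-p}|y|^p.$$
On bounded sets, Cauchy–Schwarz bounds the effect of truncation by $o(1)(\cosh y^2-1)^{1/2}=o(E_y\ell)$. For $|y|$ above a large constant, the left side is at least $\frac12\min(\ell(y),d^{-1/3})-1$, which suffices because $B^p=d^{-1/4}$. This proves the claim. The left side is also nonnegative for every $y$, since $\bar\ell$ is nondecreasing in $|x|$.

For fixed $\sigma>0$ and $\theta\in(0,1)$, set
$$g(x)=\sigma\sqrt d\,(\bar\ell(x)-E_0\bar\ell)+\tfrac12\theta x^2\mathbf 1\{|x|>B/2\}.$$
The first term tends to zero uniformly, and the second contributes $o(d)$ to $E_0e^g$. Thus $\log E_0e^g=d\sigma^2\chi/2+o(d)$.

Suppose $\mathcal K(v)\le a$, and define $S,t$ by
$$\sum_{|v_i|\le B}|v_i|^p=S\sqrt{na},\qquad \sum_{|v_i|>B}v_i^2=2at.$$
Applying (4.4) to the even function $g-\log E_0e^g$ gives
$$(1-o(1))(\sigma\chi z^{-p}S+\theta t)\le1+\sigma^2\chi/2+o(1).$$
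So $(S,t)$ is bounded. Optimizing over $\sigma$ and letting $\theta\uparrow1$ shows that every limit point satisfies $S^2/c_p^2+t\le1$. Finally, $|v|_p^p\le S\sqrt{na}+(2at)^{p/2}$, which gives the upper bound in (3.1). ∎

### 5.5 Proof of Theorem 3.4

#### 5.5.1 Lower bounds

Choose $\eta>0$ so that eventually $\rho\le(1-\eta)^3\rho_*$. Take $v$ feasible in (3.2) with $|v|_{\tau,p}\ge(1-\eta)\rho_*$.

A permutation within blocks changes either weighted norm by a factor of at most $2^{s/m}\to1$. Hence $O((1-\eta)v)\subset V(\rho,R)$ for large $R$. Since $\|(1-\eta)v\|_\alpha\le1-\eta$ and $J=o(a)$, Theorem 3.3(1) applies.

#### 5.5.2 Upper bounds

Let $v\in V(\rho,R)$, and let $v'$ be its restriction to the first $N$ coordinates. Put $\nu=s-\tau-(1/p-1/q)_+>0$. Hölder's inequality, or the inclusion $l^q\subset l^p$ when $q\le p$, gives
$$|v-v'|_{\tau,p}\le CN^{-\nu}R\to0.$$
Also $\rho_*\ge1$ eventually, since $e_1$ is feasible in (3.2).

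For some fixed $\eta>0$ and all large $R$, we therefore have $|v'|_{\tau,p}>(1+\eta)\rho_*$, uniformly in $v$. The vector $v'/(1+\eta)$ satisfies the ellipsoid constraint in (3.2), so it must violate the constraint $\mathcal K\le a$. Thus $\|v'\|_\alpha\ge1+\eta$, and Theorem 3.3(2) completes the proof. ∎
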